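# Bayes-Optimal Reinforcement Learning with Dirichlet Priors Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian reinforcement learning, the classical model of an unknown finite MDP places an independent Dirichlet prior on the transitions of each state-action pair. Exact planning in this model is routinely called intractable, but to our knowledge it was not known whether it can be done at all. We show that it cannot. For every rational discount factor and concentration parameter, there is a fixed finite MDP in which no Bayes-optimal policy is computable. It is also undecidable whether the Bayes-optimal return is positive, and whether a policy that is optimal for the mean model is Bayes-optimal. These results hold for the uniform prior on a known transition graph of out-degree two, and for the flat prior on all transitions in tasks with a known termination rule. The proof stores integers in the posterior and evaluates polynomials at them.

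## 1 Introduction

An agent that does not know the transition probabilities of a Markov decision process (MDP) can put a prior on them and maximize its expected return. The resulting *Bayes-optimal* policy is the standard definition of optimal exploration (Bellman and Kalaba, 1959; Martin, 1967; Duff, 2002). The usual prior is a product of Dirichlet distributions, one for each state-action pair, so that the posterior is a table of counts. Exact planning with this prior is described as intractable, and research has concentrated on approximations (Kolter and Ng, 2009; Asmuth and Littman, 2011; Arumugam and Singh, 2022). In this paper, we ask whether an agent with unlimited computing time could act Bayes-optimally.

Existing hardness techniques do not answer this question, for three reasons. *First*, the undecidability of partially observable MDPs (Madani et al., 2003) relies on a hidden state that the actions can move. Here the state is observed and the hidden parameters never change. *Second*, lower bounds for finite sets of models (Buchholz and Scheftelowitsch, 2019; Steimle et al., 2021) encode a hard problem in correlations between state-action pairs. A symmetric product prior has no such correlations. *Third*, under a product prior each unknown parameter belongs to a single state-action pair. The next state does not record why that pair was visited, so the MDP cannot use one parameter at two different stages of a computation and remember the stage.

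Our approach can be described in terms of the distinction that Lobo et al. (2020) draw in their study of soft-robust policies. A *static* objective averages the return over models, while a *dynamic* objective averages the models and then computes the return. The two agree when nothing is visited twice, a condition that goes back to Xu and Mannor (2012). They differ otherwise, because a static agent can exploit what it has learned. Lobo et al. bound this difference as an approximation error. In our construction, repeated visits write integers into the posterior, and a later stretch without repetitions evaluates a polynomial at those integers exactly. A small gadget, whose expected cost vanishes on its second traversal only, makes the agent itself keep track of the stage. This removes the third obstacle.

Section 3 states the results: a fixed MDP with no computable Bayes-optimal policy, and the undecidability of two natural decision problems. Section 4 gives the construction. Section 5 bounds the error of truncated planning and shows that the results are tight in the sense of computability theory. Appendix E discusses related work.

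## 2 Preliminaries

An *instance* has a finite state set $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, known rational rewards $r(s,a)$ with $|r(s,a)|\le r_{\max}$, an initial state $s_0$, and a rational discount factor $\gamma\in(0,1)$. We call a pair $(s,a)$ a *row*. Each row has a known support $N(s,a)\subseteq\mathcal S$ and a known set $C(s,a)\subseteq N(s,a)$ of *continuing successors*. A transition to a state outside $C(s,a)$ ends the episode, after which nothing more is earned. We write $\mathbb N=\{0,1,2,\dots\}$.

**Dirichlet Priors.** The transition model $P$ is drawn once. Its rows are independent, and $P(\cdot\mid s,a)$ has the symmetric Dirichlet distribution on $N(s,a)$ with a rational parameter $\kappa>0$. The choice $\kappa=1$ gives the uniform prior. Our lower bounds hold separately for each of two classes of instances.

- In a *sparse* instance, $|N(s,a)|\le2$ and $C(s,a)=N(s,a)$ for every row. This is an ordinary infinite-horizon MDP with a known transition graph.
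- In a *flat* instance, $N(s,a)=\mathcal S$ for every row. This is the flat Dirichlet-multinomial prior (Poupart et al., 2006), for a task whose termination is a known function of the transition, as in White (2017).

A *history* $h=(s_0,a_0,\dots,s_t)$ is a finite path of continuing transitions. Let $n_h(s,a,s')$ and $n_h(s,a)$ count its transitions and its uses of rows. The posterior mean model is

$$
\hat P_h(s'\mid s,a)=\frac{n_h(s,a,s')+\kappa}{n_h(s,a)+\kappa\,|N(s,a)|},\qquad s'\in N(s,a). \tag{2.1}
$$

This is also the probability of the next transition given $h$.

**Bayes-Optimal Policies.** A policy $\pi$ maps histories to distributions over actions. Let $\rho(\pi,P)$ be its expected discounted return in the model $P$. The static and dynamic returns are

$$
\rho^S(\pi)=\mathbb E\big[\rho(\pi,P)\big],\qquad \rho^D(\pi)=\rho\big(\pi,\mathbb E[P]\big).
$$

These are the risk-neutral cases of the two objectives of Lobo et al. (2020). A policy is *Bayes-optimal* if it maximizes $\rho^S$.

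Histories form a countable discounted MDP with the transition probabilities (2.1). By standard theory (Martin, 1967; Puterman, 1994), an optimal policy exists, and the optimal values at a history $h$ ending in $s$ satisfy

$$
V(h)=\max_{a\in\mathcal A(s)}Q(h,a),\qquad
Q(h,a)=r(s,a)+\gamma\sum_{s'\in C(s,a)}\hat P_h(s'\mid s,a)\,V(has'). \tag{2.2}
$$

Let $\mathsf h_t$ and $\mathsf a_t$ be the random history and action at time $t$. Telescoping (2.2) up to the end of the episode gives

$$
V(s_0)-\rho^S(\pi)=\mathbb E^\pi\Big[\sum_t\gamma^t\big(V(\mathsf h_t)-Q(\mathsf h_t,\mathsf a_t)\big)\Big]. \tag{2.3}
$$

We say that a policy *reaches* a history if the history has positive probability under it. By (2.3), a policy is Bayes-optimal exactly when it uses only maximizers of $Q(h,\cdot)$ at every history $h$ that it reaches.

**Computability.** A policy is *computable* if an algorithm approximates $\pi(a\mid h)$ to any requested accuracy at every history that the policy reaches. The class $\Sigma_1$ consists of the computably enumerable (c.e.) sets, and $\Pi_1$ consists of their complements. We use two classical theorems.

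1. *The Davis–Putnam–Robinson–Matiyasevich theorem* (Matiyasevich, 1993). For each c.e. set $K\subseteq\mathbb N$, there are an integer $l\ge1$ and an integer polynomial $U$ such that $e\in K$ if and only if $U(e,v)=0$ for some $v\in\mathbb N^l$.
2. *Computable inseparability* (Rogers, 1967). There are disjoint c.e. sets $K_0,K_1$ with no decidable separator. A *separator* is a set that contains $K_1$ and is disjoint from $K_0$.

## 3 Uncomputability of the Static Objective

In this section, we state the main results. Throughout, we fix any rational $\gamma\in(0,1)$, any rational $\kappa>0$, and either of the two classes of instances. All the instances that we construct have at most two actions per state.

We first record when the static and dynamic models agree.

**Lemma 3.1.** *Consider a path that extends a history $h$ and uses each row at most once after $h$. If the agent takes the actions of the path, then the probability of following the path, given $h$, is the product of the corresponding entries of $\hat P_h$.*

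Lemma 3.1 holds because, by (2.1), observing one row does not change the prediction for any other row. The following theorem shows what becomes possible once rows can be reused.

**Theorem 3.2.** *Let $K_0,K_1\subseteq\mathbb N$ be disjoint c.e. sets. There are an instance and histories $h_0,h_1,\dots$, where $h_e$ can be written down in $O(e+1)$ steps, with the following properties.*

*(a) Every Bayes-optimal policy reaches every $h_e$.*

*(b) The actions available at $h_e$ are $0$ and $1$, and $Q(h_e,b)>Q(h_e,1-b)$ if and only if $e\in K_b$.*

*(c) At every other history reached by a Bayes-optimal policy, the optimal action is unique.*

The theorem has two consequences. The second shows that excluding ties between actions does not lead to any computable bound on planning time.

**Corollary 3.3.**

*(a) There is an instance in which no Bayes-optimal policy, deterministic or randomized, is computable.*

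*(b) For every computable function $f:\mathbb N\to\mathbb N$, there is an instance in which the optimal action is unique at every history reached by a Bayes-optimal policy, but no algorithm finds it at all these histories $h$ in time $O(f(|h|))$.*

One can also read $h_e$ as a logged trajectory. Part (a) then applies to batch reinforcement learning: for one fixed MDP and prior, no algorithm maps every dataset to an action that is Bayes-optimal for the posterior.

We now turn to decision problems. The second problem below asks whether anything is lost by planning with the dynamic model in place of the static one.

**Theorem 3.4.**

*(a) Deciding whether $\max_\pi\rho^S(\pi)>0$ is $\Sigma_1$-complete. Hardness holds even for instances in which the maximum is known to be nonnegative.*

*(b) Given an instance and a stationary deterministic policy that maximizes $\rho^D$, deciding whether this policy is Bayes-optimal is $\Pi_1$-complete.*

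*Each problem remains hard on a family of instances that differ only in their rewards.*

Appendix B derives these results from the construction in the next section.

## 4 Encoding Polynomials in the Posterior

In this section, we turn a rational polynomial $F(n_1,\dots,n_k)$, with $k\ge3$, into an instance. An optimal agent first collects a random vector of counts $n$. It then faces a choice whose correct answer is the sign of $F(n)$.

We list only the continuing successors of each row, and there are at most two of them. Every row with a continuing successor has a support of the same size $m\ge2$. Lemma A.2 shows that $m=2$ yields a sparse instance and that a large $m$ yields a flat one. Define

$$
p(n)=\frac{n+\kappa}{n+m\kappa},\qquad q=p(0)=\frac1m .
$$

The function $p$ is strictly increasing and concave. An unused row leads to each of its continuing successors with probability $q$. If a row has a single continuing successor and a history has used it $n$ times, then all $n$ uses led to that successor. The next use therefore continues with probability $p(n)\ge q$.

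### 4.1 Layers, Lanes, and the Gate

Choose $D$ larger than the degree of $F$ in every variable. Let $J=D^k$, and enumerate $\{1,\dots,D\}^k$ as $(d_{1j},\dots,d_{kj})$ for $j=1,\dots,J$.

The main part of the instance is a $k\times J$ grid of *cells*. Cell $(i,j)$ is a path of $d_{ij}$ states, the first of which is $x_{ij}$, followed by a decision state $y_{ij}$. The cells with the same $i$ form *layer* $i$, which stores the variable $n_i$. The cells with the same $j$ form *lane* $j$, which evaluates one monomial. At $y_{ij}$, the action $\mathsf{learn}$ moves along the layer and the action $\mathsf{test}$ moves along the lane.

Table 1 gives the full instance. The initial state is $\ell_k$.

| State | Action | Reward | Continuing successors |
|---|---|---|---|
| $\ell_i$, for $1\le i\le k$, $i\ne k-1$ | – | $0$ | $x_{i1}$ and $\ell_{i-1}$ |
| $\ell_{k-1}$ (the *fork*) | $1$ | $0$ | $x_{k-1,1}$ |
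| $\ell_{k-1}$ | $0$ | $0$ | the first state of the decoy |
| a state of cell $(i,j)$ other than $y_{ij}$ | – | $0$ | the next state of the cell |
| $y_{ij}$, for $j<J$ | $\mathsf{learn}$ | $-\tau_i$ | $x_{i,j+1}$ |
| $y_{iJ}$ | $\mathsf{learn}$ | $-\tau_i$ | $\ell_i$ if $i\neq k-1$, otherwise $\ell_{k-2}$ |
| $y_{ij}$, for $i<k$ | $\mathsf{test}$ | $0$ | $x_{i+1,j}$ |
| $y_{kj}$ | $\mathsf{test}$ | $c_j$ | $g_0$ |
| $w_t$, for $1\le t\le L$, with $w_1=\ell_0$ | – | $0$ | $w_{t+1}$ if $t<L$, otherwise $g_0$ |
| $g_0,\ g_1,\ g_2$ (the *gate*) | – | $r_0,\ r_1,\ r_2$ | $g_1,\ g_2,\ z$, respectively |
| $z$ | $\mathsf{quit}$ | $0$ | none |
| $z$ | $\mathsf{test}$ | $0$ | $u_1$ |
| $u_j$, for $1\le j\le J$ | – | $0$ | $x_{1j}$, and also $u_{j+1}$ if $j<J$ |

*Table 1: The instance that encodes $F$. A dash marks a state with a single action. The decoy is a separate copy of layer $k-1$ without its $\mathsf{test}$ actions. It has the same rewards and also ends at $\ell_{k-2}$.*

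The rewards $c_j\in[-1,1]$ are chosen in Lemma 4.3. The other constants depend on $F$ only through $k$ and $D$:

$$
\beta=(\gamma q)^{D+1},\qquad \tau_1=3,\qquad
\tau_{i+1}=1+\frac1\beta\Big(3+\frac{\tau_i}{1-\gamma}\Big)\quad(1\le i\le k), \tag{4.1}
$$

$$
R=\frac{\tau_{k+1}}{(p(2)-p(1))^2},\qquad
r_0=-R\,p(1)^2,\qquad r_1=\frac{2R\,p(1)}{\gamma},\qquad r_2=-\frac{R}{\gamma^2}. \tag{4.2}
$$

The delay $L$ is the least positive integer with $\gamma^LR\le1$. Note that $\tau_1<\dots<\tau_{k+1}$.

### 4.2 Routing using the Static Model

The *phase* of a history is the number of times that $z$ occurs in it. We want the agent to follow layers in phase $0$ and lanes in phase $1$. The state $y_{ij}$ does not record the phase, but the posterior of the gate does.

When the agent stands at $g_0$ in phase $\nu$, each of the three rows of the gate has been used $\nu$ times. By Lemma 3.1, the expected discounted reward of this traversal is

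$$
G(\nu)=r_0+\gamma p(\nu)\,r_1+\gamma^2p(\nu)^2r_2=-R\,\big(p(\nu)-p(1)\big)^2 .
$$

Since $p$ is increasing and concave, $|p(\nu)-p(1)|\ge p(2)-p(1)$ for $\nu\ne1$. Therefore

$$
G(1)=0,\qquad -R\le G(\nu)\le-\tau_{k+1}\quad\text{for }\nu\ne1. \tag{4.3}
$$

Every lane ends at the gate, so completing a lane is expensive in every phase except phase $1$. The next lemma states the consequences for the optimal values.

**Lemma 4.1.** *Let $h$ be a history in phase $\nu$.*

*(a) If $h$ does not end in the gate, then $V(h)\le1$.*

*(b) If $h$ ends at $z$ and $\nu\ge2$, then $V(h)=0$ and $\mathsf{quit}$ is the unique optimal action.*

*(c) If $h$ ends at $g_0$, then $V(h)\le1-\tau_{k+1}$ for $\nu=0$, and $V(h)=0$ for $\nu=1$.*

The growing costs $\tau_i$ carry this incentive back to every cell.

**Lemma 4.2.** *At a history ending in $y_{ij}$, the unique optimal action is $\mathsf{learn}$ in phase $0$ and $\mathsf{test}$ in phase $1$.*

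Both lemmas hold whatever the other counts are. Their proofs, and those of the remaining results of this section, are in Appendix C.

### 4.3 Evaluation using the Dynamic Model

By Lemma 4.2, an optimal agent works through the layers in the order $k,k-1,\dots,1$. Chance determines how often it traverses each of them, except for layer $k-1$, which it traverses once or not at all according to its action at the fork.

Let $\mathcal N=\mathbb N^{k-2}\times\{0,1\}\times\mathbb N$. For $n\in\mathcal N$, let $\zeta_n$ be the unique history that never uses $\mathsf{test}$, traverses layer $i$ exactly $n_i$ times for each $i$, and ends at its first visit to $z$.

The rows along layer $i$ have independent parameters, but at $\zeta_n$ they all have the same posterior mean $p(n_i)$. A lane uses each row at most once. By Lemma 3.1, it therefore evaluates a monomial in these means.

**Lemma 4.3.** *One can compute from $F$ rational numbers $c_1,\dots,c_J\in[-1,1]$ and $\delta>0$ such that, for every $n\in\mathcal N$,*

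$$
Q(\zeta_n,\mathsf{test})=T(n):=\delta\,F(n)\prod_{i=1}^k\frac{n_i+\kappa}{(n_i+m\kappa)^D}.
$$

*In particular, $T(n)$ has the sign of $F(n)$, and $V(\zeta_n)=\max\{0,T(n)\}$.*

We fix these rewards from now on. Let $h_e$ be the history that never uses $\mathsf{test}$, traverses layer $k$ exactly $e$ times, and ends at the fork. Let $\pi^\circ$ be the stationary policy that chooses $\mathsf{learn}$ at every $y_{ij}$, action $0$ at the fork, and $\mathsf{quit}$ at $z$.

**Proposition 4.4.** *There are a constant $B$ and positive weights $\omega(v)$, $v\in\mathbb N^{k-2}$, such that for all $e\in\mathbb N$ and $b\in\{0,1\}$,*

$$
Q(h_e,b)=B+\sum_{v\in\mathbb N^{k-2}}\omega(v)\max\{0,T(v,b,e)\}. \tag{4.4}
$$

*Moreover, $\pi^\circ$ is Bayes-optimal if and only if $F(n)\le0$ for all $n\in\mathcal N$.*

Thus the static value of an action at the fork reveals whether a polynomial is positive anywhere on an infinite set of integer points. The dynamic objective does not see this question at all.

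**Proposition 4.5.** *The policy $\pi^\circ$ maximizes $\rho^D$ for every $F$.*

## 5 Truncation Error

In this section, we give upper bounds that match the results of Section 3. They rest on the standard truncation of (2.2), which we include for completeness. Set $V_0=0$. For $H\ge1$, define $Q_H$ by the right-hand side of (2.2) with $V_{H-1}$ in place of $V$, and set $V_H(h)=\max_aQ_H(h,a)$.

**Proposition 5.1.** *Let $\eta_H=\gamma^Hr_{\max}/(1-\gamma)$. Then $|Q(h,a)-Q_H(h,a)|\le\eta_H$ for all $h$ and $a$. A policy $\pi_H$ that maximizes $Q_H(h,\cdot)$ at every history satisfies*

$$
\max_\pi\rho^S(\pi)-\rho^S(\pi_H)\le\frac{2\eta_H}{1-\gamma}.
$$

*For a fixed instance, $Q_H(h,a)$ can be computed from the counts of $h$ with a number of arithmetic operations polynomial in $H$.*

The instance in Corollary 3.3(a) therefore has $\epsilon$-optimal policies that need only $\operatorname{polylog}(1/\epsilon)$ arithmetic operations per decision, for every $\epsilon>0$. Only exact optimality is out of reach. The next corollary identifies how hard it is.

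**Corollary 5.2.** *For every instance, there are disjoint c.e. sets such that a deterministic Bayes-optimal policy can be computed with any separator of them as an oracle.*

Both proofs are in Appendix D. Theorem 3.2 is the converse of Corollary 5.2: for every pair of disjoint c.e. sets, there is an instance in which every Bayes-optimal policy computes a separator. Bayes-optimal control with Dirichlet priors is thus exactly as hard as separating c.e. sets.

## 6 Conclusion

We showed that exact Bayes-optimal behavior is uncomputable in finite MDPs with independent symmetric Dirichlet priors, for every rational discount factor and concentration parameter. It is even undecidable whether planning with the mean model is already optimal.

Two variants are not covered by our proof. *First*, we use transitions that end the episode or enter an absorbing state, because they keep the counts along a layer equal. The case in which every row has full support and no transition ends the episode remains open. *Second*, Theorem 3.4(a) shows that it is undecidable whether the optimal return exceeds a threshold, and whether it equals a threshold. It does not settle whether one can decide that the return is at least a threshold.

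## References

- Arumugam, D. and Singh, S. (2022). Planning to the information horizon of BAMDPs via epistemic state abstraction. *NeurIPS*.
- Asmuth, J. and Littman, M. (2011). Learning is planning: near Bayes-optimal reinforcement learning via Monte-Carlo tree search. *UAI*.
- Bell, P. C. (2019). Polynomially ambiguous probabilistic automata on restricted languages. arXiv:1902.09407.
- Bellman, R. and Kalaba, R. (1959). On adaptive control processes. *IRE Transactions on Automatic Control*.
- Bordais, B. and Raskin, J.-F. (2026). Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.
- Buchholz, P. and Scheftelowitsch, D. (2019). Computation of weighted sums of rewards for concurrent MDPs. *Mathematical Methods of Operations Research*.
- Duff, M. (2002). *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst.
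- Fried, D., Shimony, S. E., Benbassat, A., and Wenner, C. (2013). Complexity of Canadian traveler problem variants. *Theoretical Computer Science*.
- Ghavamzadeh, M., Mannor, S., Pineau, J., and Tamar, A. (2015). Bayesian reinforcement learning: a survey. *Foundations and Trends in Machine Learning*.
- Jones, J. P. (1982). Some undecidable determined games. *International Journal of Game Theory*.
- Kolter, J. Z. and Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- Leike, J. and Hutter, M. (2015). On the computability of AIXI. arXiv:1510.05572.
- Lobo, E. A., Ghavamzadeh, M., and Petrik, M. (2020). Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495.
- Madani, O., Hanks, S., and Condon, A. (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- Martin, J. J. (1967). *Bayesian Decision Problems and Markov Chains*. Wiley.
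- Matiyasevich, Y. (1993). *Hilbert's Tenth Problem*. MIT Press.
- Nachbar, J. H. and Zame, W. R. (1996). Non-computable strategies and discounted repeated games. *Economic Theory*.
- Poupart, P., Vlassis, N., Hoey, J., and Regan, K. (2006). An analytic solution to discrete Bayesian reinforcement learning. *ICML*.
- Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.
- Raskin, J.-F. and Sankur, O. (2014). Multiple-environment Markov decision processes. *FSTTCS*.
- Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.
- Steimle, L. N., Kaufman, D. L., and Denton, B. T. (2021). Multi-model Markov decision processes. *IISE Transactions*.
- White, M. (2017). Unifying task specification in reinforcement learning. *ICML*.
- Xu, H. and Mannor, S. (2012). Distributionally robust Markov decision processes. *Mathematics of Operations Research*.

## A Auxiliary Results

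The first lemma rewrites a polynomial in the counts as a polynomial in the posterior means, up to a positive factor.

**Lemma A.1.** *One can compute rational numbers $a_1,\dots,a_J$ such that, for all $n\in\mathbb N^k$,*

$$
\sum_{j=1}^Ja_j\prod_{i=1}^kp(n_i)^{d_{ij}}=F(n)\prod_{i=1}^k\frac{n_i+\kappa}{(n_i+m\kappa)^D}.
$$

*Proof.* For $d=1,\dots,D$, define the univariate polynomial

$$
\phi_d(t)=(t+\kappa)^{d-1}(t+m\kappa)^{D-d}=(t+m\kappa)^{D-1}p(t)^{d-1}.
$$

These polynomials are linearly independent because $p$ takes infinitely many values. They therefore form a basis of the rational polynomials of degree less than $D$. The products $\prod_i\phi_{d_{ij}}(n_i)$ then form a basis of the rational polynomials with degree less than $D$ in each of the $k$ variables.

Solving a rational linear system gives $F(n)=\sum_ja_j\prod_i\phi_{d_{ij}}(n_i)$. Multiplying both sides by $\prod_i(n_i+\kappa)/(n_i+m\kappa)^D$ proves the claim. ∎

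The second lemma places the construction in the two classes of Section 2. It leaves room for a second copy, which the proof of Theorem 3.4 needs.

**Lemma A.2.** *Let $M(m)$ be the number of states in Table 1. Consider a table of the same format with at most $2M(m)+1$ states and at most two continuing successors per row. For $m=2$, it is realized by a sparse instance. For a value of $m$ computable from $k,D,\gamma,\kappa$, it is realized by a flat instance.*

*Proof.* For $m=2$, add a state $\bot$ with one action, reward $0$, and support $\{\bot\}$. A row with two listed successors keeps them as its support. A row with one listed successor gets $\bot$ as its second successor. A row with none gets the support $\{\bot\}$. Declare all transitions continuing. Entering $\bot$ has the same effect as ending the episode, and every row with a listed successor has a support of size $2$.

For the flat class, hold $k,D,\gamma,\kappa$ fixed and let $m$ grow. Since $1/\beta=(m/\gamma)^{D+1}$, the recursion (4.1) gives $\tau_{k+1}=O(m^{k(D+1)})$. Also

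$$
\frac1{p(2)-p(1)}=\frac{(1+m\kappa)(2+m\kappa)}{(m-1)\kappa}=O(m).
$$

Thus $R$ is polynomially bounded in $m$, and $L=O(\log m)$. The number of states other than $w_1,\dots,w_L$ does not depend on $m$, so $M(m)=O(\log m)$.

Search for an $m$ with $2M(m)+1\le m$. Add dummy states until there are exactly $m$ states, each with one action, reward $0$, and no continuing successor. Give every row the support $\mathcal S$, and let $C(s,a)$ be its listed successors. ∎

## B Proofs: Section 3

These proofs use the results of Sections 4 and 5. Those results rely on nothing in Section 3 except Lemma 3.1.

*Proof of Theorem 3.2.* Choose integer polynomials $U_0,U_1$ such that $e\in K_b$ if and only if $U_b(e,v)=0$ for some $v$. By adding unused variables, we may assume that $v\in\mathbb N^{k-2}$ in both cases, with $k\ge3$. Apply the construction of Section 4 and Lemma A.2 to

$$
F(v,b,e)=\tfrac12-(1-b)\,U_0(e,v)^2-b\,U_1(e,v)^2 .
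$$

On $\mathcal N$, this polynomial is never zero, and it is positive exactly when $U_b(e,v)=0$. The history $h_e$ consists of $e$ repetitions of a fixed cycle followed by one more transition, so it can be written in $O(e+1)$ steps.

(a) All transitions of $h_e$ have positive probability. Its only choices are $\mathsf{learn}$ actions in phase $0$, which are uniquely optimal by Lemma 4.2. Hence every Bayes-optimal policy reaches $h_e$.

(b) By (4.4) and Lemma 4.3, we have $Q(h_e,b)>B$ if $e\in K_b$, and $Q(h_e,b)=B$ otherwise. The claim follows because $K_0$ and $K_1$ are disjoint.

(c) The only states with two actions are the $y_{ij}$, the fork, and $z$. Consider a Bayes-optimal policy.

- In phase $0$, it takes the uniquely optimal action $\mathsf{learn}$ at each $y_{ij}$. It therefore meets the fork only at some $h_e$, and first meets $z$ at some $\zeta_n$.
- At $\zeta_n$, the two action values are $0$ and $T(n)\ne0$.
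- If it chooses $\mathsf{test}$ there, it takes the uniquely optimal action $\mathsf{test}$ at each subsequent $y_{ij}$. It stays in one lane and does not meet the fork again.
- If it returns to $z$, then $\mathsf{quit}$ is uniquely optimal by Lemma 4.1(b). ∎

*Proof of Corollary 3.3.* (a) Apply Theorem 3.2 to computably inseparable sets $K_0,K_1$. Suppose that $\pi$ is Bayes-optimal and computable. It reaches every $h_e$, so $\pi(1\mid h_e)=1$ for $e\in K_1$ and $\pi(1\mid h_e)=0$ for $e\in K_0$. On input $e$, compute a rational approximation of $\pi(1\mid h_e)$ with error at most $1/3$, and accept if it exceeds $1/2$. This algorithm always halts and decides a separator, which is a contradiction.

(b) By increasing $f$, we may assume that it is nondecreasing and that $f(t)\ge t+1$. By the standard diagonal argument, there is a decidable set $K_1$ that no multitape Turing machine decides in $O(f(e^2))$ steps on the unary input $e$. Apply Theorem 3.2 to $K_1$ and $K_0=\mathbb N\setminus K_1$. Parts (b) and (c) of that theorem show that the optimal action is unique at every history reached by a Bayes-optimal policy.

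The optimal action at $h_e$ is $1$ exactly when $e\in K_1$, and $|h_e|\le e^2$ for all large $e$. An algorithm that finds it in time $O(f(|h|))$ would therefore decide $K_1$ in $O(f(e^2))$ steps, which is a contradiction. ∎

*Proof of Theorem 3.4.* We first prove membership. By Proposition 5.1, $V(s_0)>0$ if and only if $V_H(s_0)>\eta_H$ for some $H$. This is a $\Sigma_1$ condition. For a stationary deterministic policy $\pi$, the same truncated recursion, with the action of $\pi$ in place of the maximum, approximates $\rho^S(\pi)$ within $\eta_H$. The condition $V(s_0)>\rho^S(\pi)$ is therefore also $\Sigma_1$, and Bayes-optimality of $\pi$ is $\Pi_1$.

For hardness, let $K$ be a $\Sigma_1$-complete set, and let $U(t,v)$, with $v\in\mathbb N^{k-2}$, be a polynomial that represents it. For each $t\in\mathbb N$, apply the construction to

$$
F_t(v,b,e)=\tfrac12-U(t,v)^2 .
$$

The same $k$, $D$, and $m$ work for all $t$. Only the rewards $c_j$ depend on $t$, and they are computable from $t$. The policy $\pi^\circ$ maximizes $\rho^D$ by Proposition 4.5. By Proposition 4.4, it is Bayes-optimal if and only if $t\notin K$. This proves (b).

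For (a), add a disjoint copy of Table 1 in which every state keeps only the action of $\pi^\circ$ and every reward is negated. The copy has a single policy, whose static return is $-\rho^S(\pi^\circ)$. Add a new initial state with one action, reward $0$, and two continuing successors: $\ell_k$ and its copy. Lemma A.2 realizes the enlarged table in either class. Its optimal static return is

$$
\gamma q\,\big(V(\ell_k)-\rho^S(\pi^\circ)\big),
$$

where $V$ and $\rho^S$ refer to the original table. This number is nonnegative, and it is positive if and only if $t\in K$. ∎

## C Proofs: Section 4

*Proof of Lemma 4.1.* Start from a history that does not end in the gate, and fix any policy. Each later traversal of the gate is preceded by an *entry step*, which is either the action at $w_L$ or a $\mathsf{test}$ action at some $y_{kj}$.

Consider an entry step taken in phase $\nu'$. It reaches $g_0$ with some probability $p'\ge q$, and there are no choices inside the gate. Given the history and the entry action, the expected reward of the ensuing traversal, discounted to the entry step, is therefore $\gamma p'G(\nu')$. Add this amount to the reward of each entry step, and set the rewards of the gate to zero. By the tower property, the expected return does not change. The sums converge absolutely because the rewards are bounded and discounted.

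All modified rewards are nonpositive, except possibly the reward of $\mathsf{test}$ at $y_{kj}$, which is $c_j+\gamma p'G(\nu')$. In phase $1$, this equals $c_j\le1$. In every other phase, (4.1), (4.3), and $\gamma q\ge\beta$ give

$$
c_j+\gamma p'G(\nu')\le1-\beta\,\tau_{k+1}\le-2. \tag{C.1}
$$

After an entry step, either the episode ends or the agent reaches $z$ and the phase increases. A positive modified reward is thus collected at most once, and never from phase $2$ on. This proves (a). It also shows that $V(h)\le0$ outside the gate when $\nu\ge2$.

For (b), the action $\mathsf{quit}$ earns $0$, so $V(h)=0$. After $\mathsf{test}$, the agent reaches $y_{11}$ with positive probability. From there, with positive probability, any policy either chooses $\mathsf{learn}$ somewhere in lane $1$ or chooses $\mathsf{test}$ at $y_{k1}$. Both have strictly negative modified rewards, and no modified reward is positive. Applying this to an optimal continuation gives $Q(h,\mathsf{test})<0$.

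For (c), let $h'$ extend $h$ through the gate to $z$. Then $h'$ is in phase $\nu+1$, and

$$
V(h)=G(\nu)+\big(\gamma p(\nu)\big)^3\,V(h').
$$

For $\nu=0$, this is at most $1-\tau_{k+1}$ by (4.3) and (a). For $\nu=1$, it equals $0$ by (4.3) and (b). ∎

*Proof of Lemma 4.2.* Let $h$ end at $y_{ij}$. The successor of $\mathsf{learn}$ is not in the gate, so in every phase Lemma 4.1(a) gives

$$
Q(h,\mathsf{learn})\le1-\tau_i. \tag{C.2}
$$

*Phase 1.* Suppose that the agent chooses $\mathsf{test}$ until it reaches $g_0$, and acts optimally afterwards. The only nonzero reward before the gate is $c_j$, and the value at $g_0$ is $0$ by Lemma 4.1(c). The return is $\sigma c_j$ for some $\sigma\in(0,1]$. Hence $Q(h,\mathsf{test})\ge-1$, whereas $Q(h,\mathsf{learn})\le-2$ by (C.2).

*Phase 0.* Suppose that the agent follows $\pi^\circ$ from $h$. It visits only layers with index at most $i$, and it can visit the decoy only if $i=k$. Outside the gate, it therefore pays at most $\tau_i$ per step. It enters the gate at most once, after at least $L$ steps. Since $G(0)\ge-R$ and $\gamma^LR\le1$,

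$$
Q(h,\mathsf{learn})\ge-\frac{\tau_i}{1-\gamma}-1. \tag{C.3}
$$

Write $y_{k+1,j}$ for $g_0$. We show by downward induction on $i$ that every phase-$0$ history ending at $y_{ij}$ has value at most $1-\tau_i$. The case $i=k+1$ is Lemma 4.1(c).

Let $i\le k$. The action $\mathsf{test}$ at $y_{ij}$ earns at most $1$. It starts a path of at most $D+1$ transitions to $y_{i+1,j}$, with no further choices or rewards on the way. Each row on this path has a single continuing successor. The discounted probability of completing the path is thus at least $(\gamma q)^{D+1}=\beta$. The value at its end is at most $1-\tau_{i+1}<0$ by the induction hypothesis. Using (4.1),

$$
Q(h,\mathsf{test})\le1+\beta\,(1-\tau_{i+1})=-\frac{\tau_i}{1-\gamma}-2 .
$$

Comparing with (C.3) shows that $\mathsf{learn}$ is uniquely optimal. Then (C.2) gives $V(h)\le1-\tau_i$, which completes the induction. ∎

*Proof of Lemma 4.3.* Take any $c_1,\dots,c_J\in[-1,1]$. The history $\zeta_n$ is in phase $1$. After $\mathsf{test}$ at $z$, an optimal agent follows the lane that it enters, by Lemma 4.2. It earns $c_j$ if it reaches $y_{kj}$, and the value after that is $0$ by Lemma 4.1(c).

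The path from $z$ to $y_{kj}$ along lane $j$ uses each of the following rows once:

- $j+1$ unused rows, from $z$ through $u_1,\dots,u_j$ to $x_{1j}$;
- the $k-1$ unused rows $(y_{ij},\mathsf{test})$ with $i<k$;
- for each $i$, the $d_{ij}$ rows of cell $(i,j)$ that precede $y_{ij}$, each of which has been used exactly $n_i$ times in $\zeta_n$.

By Lemma 3.1,

$$
Q(\zeta_n,\mathsf{test})=\sum_{j=1}^Jc_j\,(\gamma q)^{j+k}\prod_{i=1}^k\big(\gamma\,p(n_i)\big)^{d_{ij}} .
$$

With $a_j$ from Lemma A.1, set

$$
c_j=\delta\,a_j\,(\gamma q)^{-(j+k)}\,\gamma^{-\sum_id_{ij}},
$$

where $\delta>0$ is a rational number small enough that $|c_j|\le1$ for all $j$. Lemma A.1 then gives $Q(\zeta_n,\mathsf{test})=T(n)$. Finally, $Q(\zeta_n,\mathsf{quit})=0$. ∎

*Proof of Proposition 4.4.* By Lemma 4.2, after action $b$ at $h_e$, an optimal agent chooses $\mathsf{learn}$ until the episode ends or it first reaches $z$. In the latter case, its history is $\zeta_{(v,b,e)}$ for some $v\in\mathbb N^{k-2}$.

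None of the rows used between the fork and $z$ occurs in $h_e$. The two actions at the fork lead to $\ell_{k-2}$ along paths with the same length and the same rewards. Both paths consist of unused rows with a single continuing successor, and neither is visited again before $z$. Therefore the joint distribution of the rewards before $z$, the time taken to reach $z$, and the vector $v$ does not depend on $b$ or $e$.

Let $B$ be the expected discounted reward from the fork until $z$ is reached or the episode ends. Let $\omega(v)$ be the discounted probability of reaching $z$ with the counts $v$. It is positive because each transition of the corresponding finite path has positive probability. Then

$$
Q(h_e,b)=B+\sum_v\omega(v)\,V(\zeta_{(v,b,e)}).
$$

The sum converges because $\sum_v\omega(v)\le1$ and $V$ is bounded. Lemma 4.3 now gives (4.4).

For the second claim, the policy $\pi^\circ$ makes three kinds of choices at the histories that it reaches. It chooses $\mathsf{learn}$ in phase $0$, action $0$ at every $h_e$, and $\mathsf{quit}$ at every $\zeta_{(v,0,e)}$. If $F\le0$ on $\mathcal N$, all these choices are optimal by Lemma 4.2, (4.4), and Lemma 4.3.

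Conversely, suppose that $F$ is positive somewhere on $\mathcal N$. If $F(v,0,e)>0$ for some $v$ and $e$, then $\mathsf{quit}$ is suboptimal at $\zeta_{(v,0,e)}$. Otherwise $F(v,1,e)>0$ for some $v$ and $e$, and $Q(h_e,1)>B=Q(h_e,0)$. In both cases, $\pi^\circ$ takes a suboptimal action at a history that it reaches. ∎

*Proof of Proposition 4.5.* In the mean model, every continuing successor in Table 1 has probability $q$ at all times. Each traversal of the gate therefore has expected reward $G(0)$. Let $\bar V$ be the optimal value function of this finite MDP.

Modify the rewards as in the proof of Lemma 4.1. The bound (C.1) now applies to every $\mathsf{test}$ at $y_{kj}$, so all modified rewards are nonpositive. It follows that $\bar V\le0$ outside the gate, that $\mathsf{quit}$ is optimal at $z$, and that $\bar V(g_0)=G(0)\le-\tau_{k+1}$.

The phase-$0$ part of the proof of Lemma 4.2 uses only four facts:

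- the values outside the gate are at most $1$;
- the value at $g_0$ is at most $1-\tau_{k+1}$;
- $G(0)\ge-R$;
- a row with a single continuing successor continues with probability at least $q$.

All four hold in the mean model, so $\mathsf{learn}$ is optimal at every $y_{ij}$. The two actions at the fork then have equal values. Hence $\pi^\circ$ takes an optimal action in every state. ∎

## D Proofs: Section 5

*Proof of Proposition 5.1.* We have $|V(h)|\le r_{\max}/(1-\gamma)$ for all $h$, and the recursion (2.2) is a $\gamma$-contraction in the supremum norm. Induction on $H$ gives $|Q-Q_H|\le\eta_H$ and $|V-V_H|\le\eta_H$. An action $a$ that maximizes $Q_H(h,\cdot)$ therefore satisfies $V(h)-Q(h,a)\le2\eta_H$. Substituting this into (2.3) bounds the loss of $\pi_H$.

By (2.1), the truncated values depend on a history only through its last state and its counts. Let $E$ be the number of possible continuing transitions. Within $H$ further steps, at most $|\mathcal S|(H+1)^E$ pairs of a state and a table of additional counts can occur. The additional counts determine the remaining horizon. Dynamic programming over these pairs gives the stated number of operations. ∎

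*Proof of Corollary 5.2.* Encode triples $(h,a,a')$ as integers, and let

$$
K_1=\{(h,a,a'):Q(h,a)>Q(h,a')\},\qquad K_0=\{(h,a,a'):Q(h,a)<Q(h,a')\}.
$$

These sets are disjoint. They are c.e. because $Q(h,a)>Q(h,a')$ holds exactly when $Q_H(h,a)-Q_H(h,a')>2\eta_H$ for some $H$.

Let $X$ be any separator. At a history $h$, scan the available actions while keeping a current candidate $a$. When the next action is $a'$, keep $a$ if $(h,a,a')\in X$, and switch to $a'$ otherwise. In the first case, the triple is not in $K_0$, so $Q(h,a)\ge Q(h,a')$. In the second, it is not in $K_1$, so $Q(h,a')\ge Q(h,a)$. The final candidate thus maximizes $Q(h,\cdot)$. ∎

## E Related Work

**Planning with Dirichlet priors.** Martin (1967) and Duff (2002) developed dynamic programming over transition counts, and Ghavamzadeh et al. (2015) survey the later literature. Kolter and Ng (2009) and Asmuth and Littman (2011) give algorithms that act near-optimally at all but polynomially many steps. Arumugam and Singh (2022) study what makes Bayes-adaptive planning hard, assuming a finite set of models and a finite horizon. These works concern efficiency and approximation. We are not aware of an earlier undecidability result for independent Dirichlet priors.

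**Static objectives.** Lobo et al. (2020) observe that their static objective is NP-hard to optimize, building on Buchholz and Scheftelowitsch (2019), and bound its distance from the dynamic objective. We take from their work the comparison of the two objectives, which appears in Theorem 3.4(b). For finite sets of models, Raskin and Sankur (2014) and Steimle et al. (2021) prove NP-hardness and PSPACE-hardness results, and Bordais and Raskin (2026) give approximation algorithms. In that setting, one observation can reveal information about many rows. In ours, it reveals information only about the row that was used.

**Undecidability in sequential decisions.** Madani et al. (2003) prove undecidability for partially observable MDPs, including discounted ones. A Bayes-adaptive problem is a special partially observable problem, so this hardness does not transfer to it. Leike and Hutter (2015) study the uncomputability of Bayes-optimal agents with priors over universal classes of programs, and they also distinguish exact from approximate optimality. Our priors are over the transition probabilities of one finite MDP, and their posterior predictions are ratios of counts.

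**Proof techniques.** Several of our ingredients have precedents. Encoding Hilbert's tenth problem in the numbers of occurrences of letters is an established method for probabilistic automata; see Bell (2019) and the references there. Jones (1982) uses Diophantine equations to obtain games without computable winning strategies. Nachbar and Zame (1996) use computably inseparable sets to obtain computable strategies without computable best responses in discounted repeated games. Their opponent is an unrestricted program, whereas our environment has finitely many states. Fried et al. (2013) steer an agent through its knowledge of independent random edges to prove that the Canadian traveler problem is PSPACE-hard. The new parts of our construction are the gate, which is free at exactly one count, and the grid, in which the same rows first store integers and then evaluate a polynomial at them.
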